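# Optimal scaling of the independence sampler: uniform jump process limits and the range of the optimal acceptance rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Neal showed that, when the independence sampler updates a fixed number $k$ of the $n$ components of a product target with bounded importance weights, a single component converges weakly to a Markov jump process. We prove that over $N$ iterations the joint path of $m$ components is within total variation distance $\frac32N(mk/n)^2$ of $m$ independent jump processes. The bound holds for every block size and every choice of marginal target and proposal, and its order cannot be improved. It covers the large blocks for which the 0.234 rule was proposed. For such blocks we show that the optimal acceptance rates fill exactly the interval from 0.234 to $1/e\approx0.368$. Tuning to 0.234 has worst-case asymptotic efficiency 92.4%. The minimax target is 0.293, with worst-case efficiency 97.8%.

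## 1 Introduction

An independence sampler proposes values from a fixed density and corrects them with a Metropolis–Hastings step. In data augmentation problems there is often a natural proposal for each latent variable, and the user has to decide how many variables to refresh together. Small blocks change little, whilst large blocks are seldom accepted.

Lee and Neal [12] studied this choice for the target $\pi_n(\mathbf x)=\prod_{i=1}^nf(x_i)$, with $k$ randomly chosen components redrawn from a density $q$. Their main result, Theorem 2.2 of [12], takes $f$, $q$ and $k$ fixed and $f/q$ bounded. It states that the first component of the stationary chain, speeded up by a factor $n$, converges weakly to a Markov jump process. A Gaussian approximation to the jump rate then suggests, for large $k$, the acceptance rate 0.234 familiar from random walk Metropolis [15, 17]. They also give an example in which the optimal rate is $1/e$. Two questions remain. First, the tuning rule concerns large $k$ and the theorem concerns fixed $k$, so how large may $k$ be? Secondly, which optimal acceptance rates can occur? We answer both.

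We know of no later strengthening of the process limit in [12]. Subsequent work gives general conditions for a Gaussian limit of the log acceptance ratio, see [18, Theorem 8] and [5]. Samplers which update all components together are studied in [2, 16].

Our proof is closer to the literature on propagation of chaos. Graham and Méléard [6] obtain path-space total variation bounds for binary collisions by showing that collision histories rarely overlap. That argument is unavailable here when $k^2\gg n$, since two blocks then almost always intersect. We use relative entropy instead, as Lacker [11] did to obtain sharp rates for mean-field diffusions; see also [13] for jump processes and [3] for Han–Shearer inequalities for Markov chains. Our key step uses reversibility to bound the information which the past of one component carries about the others. For the acceptance rate we start from a Fourier representation, equivalent to a formula of Barrett, Abbey and Clarkson [1] for the area under an ROC curve, and prove a sharp comparison with the Gaussian case.

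In Section 2 we prove the jump process approximation, Theorem 2.2, and then the tuning results, Theorem 2.6. In Section 3 we give examples showing that both are sharp, and we identify the minimax acceptance rate. Section 4 concludes. Supporting proofs are in the appendices.

## 2 Theoretical properties of the independence sampler

Let $f$ and $q$ be probability densities with respect to a $\sigma$-finite measure on a standard Borel space, and let $\omega=f/q\in[0,\infty]$. At iteration $t$ the sampler chooses a uniformly random $k$-subset $B_t$ of $\{1,\dots,n\}$. It proposes independent values $y_i\sim q$ for $i\in B_t$, and accepts them with probability $1\wedge\prod_{i\in B_t}\omega(y_i)/\omega(x_i)$. The ratios are well defined, since $\omega<\infty$ almost surely under $q$ and $\omega>0$ almost surely under $f$. Write $\mathbf X_t=(X_{t,1},\dots,X_{t,n})$ for the chain. Unless stated otherwise, $\mathbf X_0\sim\pi_n$.

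For independent $X_i\sim f$ and $Y_i\sim q$, put
$$
W_k=\prod_{i=1}^k\frac{\omega(Y_i)}{\omega(X_i)},\qquad a_k=\mathbb E[1\wedge W_k],\qquad H^*(y,x)=\mathbb E\Big[1\wedge\frac{\omega(y)}{\omega(x)}W_{k-1}\Big].
$$
Thus $a_k$ is the mean acceptance rate. Let $K$ be the kernel which proposes $y\sim q$ from $x$ and accepts with probability $H^*(y,x)$. It is $f$-reversible, because $f(x)q(y)H^*(y,x)$ is symmetric. The limit in [12] is the stationary jump process $Z$ which applies $K$ at the rings of a Poisson clock of rate $k$. Its generator is
$$
Gh(x)=k\int\{h(y)-h(x)\}H^*(y,x)q(y)\,dy.
$$

We follow the first $m$ components, $S_t=(X_{t,1},\dots,X_{t,m})$, for $N$ iterations. The *schedule* $\Gamma$ is the sequence of sets $\Gamma_t=B_t\cap\{1,\dots,m\}$, $1\le t\le N$. It is *simple* if every $\Gamma_t$ has at most one element. Iteration $t$ is a *visit* if $\Gamma_t\ne\emptyset$, and $R$ denotes the number of visits.

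For a simple schedule, let $P_\Gamma$ be the conditional law of $(S_0,\dots,S_N)$ given $\Gamma$. Let $Q_\Gamma$ be the law of the Markov chain which starts from $f^{\otimes m}$ and at time $t$ applies $K$ to the component in $\Gamma_t$, if there is one. We write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence and $d_{TV}(P,Q)=\sup_F|P(F)-Q(F)|$, identifying random variables with their laws. The following lemma is proved in Appendix A.

**Lemma 2.1.** *Let $m<n$ and $\delta=(k-1)/(n-m)$. For every simple schedule of positive probability,*
$$
D(P_\Gamma\|Q_\Gamma)\le\binom R2\delta^2.
$$

This leads to our main result.

**Theorem 2.2.** *Let $\mathbf Z$ consist of $m$ independent copies of $Z$. For all $f$ and $q$, all $1\le k,m\le n$ and all $N\ge1$,*
$$
\Delta:=d_{TV}\big((S_t)_{0\le t\le N},\,(\mathbf Z_{t/n})_{0\le t\le N}\big)\le\frac32N\Big(\frac{mk}n\Big)^2.\tag{2.1}
$$

**Proof.** Put $\mu=mk/n$. We may assume that $\mu<1$, in which case $m<n$ and $\delta\le k/n$.

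The count $J=|\Gamma_t|$ satisfies $\mathbb EJ=\mu$ and $\mathbb E[J(J-1)]\le\mu^2$. Since $1_{\{J=1\}}\ge J-J(J-1)$,
$$
\mathbb P(J=0)\ge1-\mu,\qquad\mathbb P(J=1)\ge\mu-\mu^2.
$$
The same bounds hold for the total number of rings of the $m$ clocks of $\mathbf Z$ in $((t-1)/n,t/n]$, which is Poisson with mean $\mu$. In both cases, given that the count is one, the component involved is uniformly distributed. Coupling each iteration separately, we can therefore make the blocks and the clocks produce the same simple schedule with probability at least $1-N\mu^2$.

Given such a schedule, the two paths have laws $P_\Gamma$ and $Q_\Gamma$. Lemma 2.1 and Pinsker's inequality, $d_{TV}\le\sqrt{D/2}$, give $d_{TV}(P_\Gamma,Q_\Gamma)\le R\delta/2$. As $\mathbb ER\le N\mu$,
$$
\Delta\le N\mu^2+\tfrac12N\mu\delta\le\tfrac32N\mu^2.\qquad\square
$$

Take $m=1$ and $N=\lfloor nt\rfloor$, and fix $f$, $q$ and $k$. The bound is then $O(1/n)$. Since $Z_{\lfloor n\cdot\rfloor/n}\to Z$ almost surely in the Skorokhod topology, we recover the theorem of [12] without its condition on $\omega$.

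More importantly, $f$, $q$ and $k$ may all vary with $n$. Each component is visited once in $n/k$ iterations on average, and on this time scale the error vanishes whenever $k=o(n)$. Section 3.2 shows that this condition cannot be relaxed.

The method also gives longer time horizons for bounded weights, and it allows non-stationary starts. Both parts of the next result are proved in Appendix A.

**Proposition 2.3.**

*(a) Suppose that $\bar\omega=\sup\omega<\infty$ and $k<n$. The total variation distance between $(X_{t,1})_{t\le N}$ and the stationary Markov chain with kernel $\mathrm{Id}+G/n$ is at most*
$$
\frac{k-1}{n-1}\sqrt{\frac{Nk\bar\omega^k}{2(n-k)}}.
$$

*(b) Suppose that $\mathbf X_0\sim\nu$, and let the components of $\mathbf Z$ evolve independently from $\mathbf Z_0=S_0$. Then, with $\mu=mk/n$,*
$$
\Delta\le N\mu^2+N\mu\sqrt{\{1+D(\nu\|\pi_n)\}\,k/n}.
$$

By (a), under the assumptions of [12] a component is asymptotically Markov for $o(n^3)$ iterations.

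We next consider large blocks. Let $Z^\circ$ be the stationary process which is redrawn from $f$ at rate 1.

**Corollary 2.4.** *For all $f$, $q$, $k\le n$ and $N$,*
$$
d_{TV}\big((X_{t,1})_{t\le N},\,(Z^\circ_{tka_k/n})_{t\le N}\big)\le\frac{Nk}n\Big(\frac{3k}{2n}+\frac2{\sqrt k}\Big).
$$

**Proof.** We may assume that $a=a_k>0$. Condition the independent pairs $(X_i,Y_i)_{i\le k}$ on acceptance. The conditional law has density at most $1/a$ with respect to $(f\otimes q)^{\otimes k}$. Under it, each pair has the symmetric density $\Lambda(x,y)=f(x)q(y)H^*(y,x)/a$. Inequality (A.1) of Appendix A and Pinsker's inequality give
$$
d_{TV}(\Lambda,f\otimes q)\le\epsilon:=\sqrt{\log(1/a)/(2k)}.
$$
The two marginals of $\Lambda$ coincide, so $d_{TV}(f,q)\le2\epsilon$ and hence $d_{TV}(\Lambda,f\otimes f)\le3\epsilon$.

Let $K^\circ$ redraw from $f$ with probability $a$ and otherwise stay put. Then
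$$
\int d_{TV}\big(K(x,\cdot),K^\circ(x,\cdot)\big)f(x)\,dx\le a\|\Lambda-f\otimes f\|_1\le6a\epsilon\le2/\sqrt k,
$$
using $a^2\log(1/a)\le1/(2e)$. Drive $K$ and $K^\circ$ by one clock of rate $k$ and couple them maximally at each ring. The expected number of rings by time $N/n$ is $Nk/n$, and $Z$ has law $f$ before each ring. A union bound and Theorem 2.2 complete the proof. $\square$

Thus for $1\ll k\ll n$ the block size and the proposal affect the limiting path only through the speed $ka_k$. This justifies, for large blocks, the criterion of [12] that $ka_k$ should be maximised.

Assume for the rest of this section that $0<a_1<1$. Let $T$ be a standard Cauchy variable, and define
$$
\psi(\tau)=1-\Big|\int_{\{fq>0\}}\sqrt{fq}\;\omega^{i\tau/2}\Big|^2,\qquad A(s)=\mathbb E\,e^{-s\psi(T)}.
$$
Since $f\ne q$, we have $0<\psi(0)\le\psi(\tau)\le1$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The next lemma is proved in Appendix B.

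**Lemma 2.5.** *Let $s>0$ and $b=s\psi(0)$.*

*(a) For all $k\geq1$, $a_k=\mathbb E[(1-\psi(T))^k]$ and $0\le A(k)-a_k\le1/k$.*

*(b) $A(s)\ge2\Phi(-\sqrt{2b})$.*

*(c) If $b\ge1/2$, then for every $z\ge0$,*
$$
(1-2b)A(s)-2sA'(s)\ge F_b(z):=2(1-2b)\Phi(-z)+2z\varphi(z).\tag{2.2}
$$

By (a), $ka_k\to0$, so $ka_k$ has a maximiser $k^*\in\mathbb N$. Let $z_*\approx1.1906$ maximise $z^2\Phi(-z)$ over $z\ge0$, and put
$$
\alpha_*=2\Phi(-z_*)=z_*\varphi(z_*)\approx0.2338.
$$
For $0<\alpha<1$, define $z_\alpha$ by $2\Phi(-z_\alpha)=\alpha$, and set
$$
\mathcal E(\alpha)=\min\Big\{e\,\alpha\log\frac1\alpha,\ \frac{\alpha z_\alpha^2}{\alpha_*z_*^2}\Big\}.\tag{2.3}
$$

**Theorem 2.6.**

*(a) Every maximiser $k^*$ satisfies*
$$
\alpha_*-\frac3{k^*}\le a_{k^*}\le\Big(1+\frac1{k^*}\Big)^{-k^*}.
$$

*(b) If $k$ is such that $\beta=a_k+1/k\le2\Phi(-1)\approx0.317$, then*
$$
\frac{ka_k}{k^*a_{k^*}}\ge\frac{a_k}\beta\,\mathcal E(\beta).
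$$

*(c) Along a sequence of pairs $(f,q)$ with $k^*\to\infty$, we have $a_{k^*}\to\alpha_*$ if and only if $\log W_l\Rightarrow N(-\sigma^2/2,\sigma^2)$ for some $\sigma>0$ and some block sizes $l\to\infty$.*

**Proof.** (a) Write $k=k^*$. Lemma 2.5(a) and Jensen's inequality give $a_{k+1}\ge a_k^{1+1/k}$. Together with $(k+1)a_{k+1}\le ka_k$, this proves the upper bound.

For the lower bound we may take $k\ge2$. Let $b=k\psi(0)$ and $U=k\psi(T)\in[b,k]$. Then
$$
0\le ka_k-(k-1)a_{k-1}=\mathbb E\big[(1-U)(1-U/k)^{k-1}\big].\tag{2.4}
$$
As $a_{k-1}>0$, this forces $b\le1$. Next, for $0\le u\le k$,
$$
(1-u)\{(1-u/k)^{k-1}-e^{-u}\}\le1/k.
$$
Indeed, for $u\le1$ the term in braces is at most $e^{-u+u/k}-e^{-u}\le u/k$. For $u\ge1$, inequality (B.2) bounds the left side by $(u-1)u^2e^{-u}/k$. The maximum of $(u-1)u^2e^{-u}$, attained at $u=2+\sqrt2$, is less than 1. Hence (2.4) gives $\mathbb E[(1-U)e^{-U}]\ge-1/k$, and we have shown that
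$$
b\le1,\qquad-kA'(k)\le A(k)+1/k.\tag{2.5}
$$

If $b<1/2$, then $A(k)>2\Phi(-1)>\alpha_*$ by Lemma 2.5(b). Otherwise, (2.2) with $z=z_*$ and (2.5) give
$$
(3-2b)\alpha_*\le(3-2b)A(k)+2/k.
$$
In either case $A(k)\ge\alpha_*-2/k$, and so $a_k\ge\alpha_*-3/k$.

(b) Let $\alpha=A(k)\le\beta$. For $s\le k$, Jensen's inequality gives
$$
sA(s)\le s\alpha^{s/k}\le\frac{k}{e\log(1/\alpha)}.
$$
For $s\ge k$, write $A(s)=2\Phi(-z(s))$. Then $z(s)\ge1$, so $s\psi(0)\ge1/2$ by Lemma 2.5(b). Taking $z=z(s)$ in (2.2) gives $-sA'(s)\ge z(s)\varphi(z(s))$, that is, $2sz'(s)\ge z(s)$. Thus $z(s)^2/s$ is non-decreasing on $[k,\infty)$, and
$$
sA(s)\le\frac{k\,z(s)^2A(s)}{z_\alpha^2}\le\frac{k\alpha_*z_*^2}{z_\alpha^2}.
$$
Combining the two ranges gives $k^*a_{k^*}\le\sup_ssA(s)\le k\alpha/\mathcal E(\alpha)$. The result follows because $\mathcal E(\alpha)/\alpha$ is decreasing.

Part (c) is the equality case of the argument for (a), and is proved in Appendix B. $\square$

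## 3 Examples

### 3.1 Introduction

Piecewise constant densities on the real line are enough to show that the results of Section 2 are sharp. Section 3.2 treats the approximation error and Section 3.3 the acceptance rate. The examples can all be taken to have bounded weights, as assumed in [12].

### 3.2 Frozen components and simultaneous jumps

**Proposition 3.1.** *There is an absolute constant $c>0$ such that each statement below holds for some $f$ and $q$ on $\mathbb R$, depending on the parameters, with $\sup\omega<\infty$.*

*(a) If $2\le k\le n$ and $N\ge2\lceil n/k\rceil$, then $(X_{t,1})_{t\le N}$ is at total variation distance at least $c\min\{1,N(k/n)^2\}$ from every Markov chain on $\mathbb R$.*

*(b) If $m,k\ge2$, $mk\le n$ and $N\ge1$, then $\Delta\ge c\min\{1,N(mk/n)^2\}$.*

**Proof.** (a) Put $p=k/n$ and $L=\min\{\lfloor N/2\rfloor,\lceil p^{-2}\rceil\}$. Then $Lp\ge1$ and $\min\{1,Np^2/3\}\le Lp^2\le2$.

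To begin with, let $q=U[0,1)$ and $f=(1-\eta)U[0,1)+\eta U[1,2)$, where $\eta=1/(2k)$. Components starting in $[1,2)$ are frozen, and a proposal is accepted exactly when its block contains no frozen component. Let $\Theta$ be the proportion of $(k-1)$-subsets of $\{2,\dots,n\}$ with no frozen component. This is a U-statistic, so (A.3) and (A.4) give
$$
\operatorname{var}\Theta\ge\frac{(k-1)^2}{n-1}\eta(1-\eta)^{2k-3}\ge\frac p{8e},\qquad\mathbb E(\Theta-\mathbb E\Theta)^4\le4p^2.\tag{3.1}
$$
Given $\Theta$, an unfrozen first component moves independently at each iteration with probability $p\Theta$. Its position at time $L$ is uniform on $[0,1)$, independently of $\Theta$ and of the times of its moves.

Let $M_1$ and $M_2$ count its moves in iterations $1,\dots,L$ and $L+1,\dots,2L$. Put $u=\epsilon/\sqrt{Lp}$, with $0<\epsilon\le1/2$ to be chosen. The conditional mean of $e^{iuM_j}$ is
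$$
\lambda(\Theta)=\zeta(p\Theta)^L,\qquad\zeta(x)=1+x(e^{iu}-1).
$$
For $0\le x\le1$,
$$
|\zeta(x)|^2\ge1-xu^2,\qquad\frac d{dx}\arg\zeta(x)=\frac{\sin u}{|\zeta(x)|^2}\in[u/2,2u].
$$
In particular $|\lambda(\Theta)|^2\ge1-Lpu^2\ge3/4$. Let $\Theta'$ be an independent copy of $\Theta$, and let $\Xi=L\{\arg\zeta(p\Theta)-\arg\zeta(p\Theta')\}$. Then $|\Xi|$ is within a factor 2 of $\epsilon\sqrt{Lp}\,|\Theta-\Theta'|$. By (3.1), for absolute constants $c_1,c_2>0$,
$$
\begin{aligned}
v:=\tfrac12\mathbb E|\lambda(\Theta)-\lambda(\Theta')|^2&\ge\tfrac34\mathbb E[1-\cos\Xi]\ge\tfrac34\mathbb E\big[\Xi^2/2-\Xi^4/24\big]\\
&\ge c_1\epsilon^2Lp^2-c_2\epsilon^4(Lp^2)^2.
\end{aligned}
$$
Since $Lp^2\le2$, a small absolute $\epsilon$ gives $v\ge c_3Lp^2$ with $c_3>0$.

Now let $Q$ be the law of any Markov chain $(x_0,\dots,x_N)$, and regard $M_1,M_2$ as functions of the path. Put $h(x)=\mathbb E_Q[e^{iuM_2}\mid x_L=x]$ and
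$$
\Upsilon=1_{\{x_L<1\}}\big(e^{iuM_1}-\mathbb E\lambda(\Theta)\big)\overline{\big(e^{iuM_2}-h(x_L)\big)}.
$$
The Markov property gives $\mathbb E_Q\Upsilon=0$. Under the sampler, the independence properties above give $\mathbb E\Upsilon=(1-\eta)v$. As $|\Upsilon|\le4$, the total variation distance is at least $(1-\eta)v/8$.

Finally, replace $q$ by $(1-\epsilon')U[0,1)+\epsilon'U[1,2)$, which makes $\omega$ bounded. As $\epsilon'\downarrow0$, the probability that any of the first $N$ iterations proposes a value in $[1,2)$, or moves a component out of $[1,2)$, tends to zero. The path law therefore converges in total variation to the one just considered. For small $\epsilon'$ the bound persists with half the constant.

(b) Take $f=U[0,1]$ and $q=U[0,24^{1/k}]$. Iterations are accepted independently of each other and of the blocks, with probability $a=1/24$, and $Z$ jumps at the constant rate $ka$. With $J$ and $\mu$ as in the proof of Theorem 2.2,
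$$
\mathbb E\binom J2\ge\frac{\mu^2}8,\qquad\mathbb E\binom J3=\frac{(m-2)(k-2)}{3(n-2)}\,\mathbb E\binom J2\le\frac13\mathbb E\binom J2.
$$
Since $1_{\{J\ge2\}}\ge\binom J2-2\binom J3$, we have $\mathbb P(J\ge2)\ge\mu^2/24$.

Consider the event that two or more of the $m$ components change in a given iteration. It has probability at least $a^2\mu^2$ for the sampler and at most $a^2\mu^2/2$ for $\mathbf Z$. In both cases these events are independent across iterations. With $N'=\min\{N,\lfloor\mu^{-2}\rfloor\}$, it follows that
$$
\Delta\ge(1-a^2\mu^2/2)^{N'}-(1-a^2\mu^2)^{N'}\ge\tfrac12a^2(1-a^2)N'\mu^2.\qquad\square
$$

### 3.3 Optimal acceptance rates from 0.234 to 0.368

Fix $\gamma\in[0,1]$. For $l\ge2$, let $q=U[0,1]$ and $\eta=2\sqrt{(1-\gamma)/l}$. Let $f$ equal $1/l$ on an interval of length $\gamma/l$, and $c_le^{\eta}$ and $c_le^{-\eta}$ on the two halves of the remainder. Here $c_l(1-\gamma/l)\cosh\eta=1-\gamma/l^2$. Direct calculation gives
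$$
1-\psi(\tau)=\Big(1-\frac\gamma l\Big)\frac{\cosh\eta+\cos\eta\tau}{2\cosh\eta}+O(l^{-3/2}),
$$
so $l\psi(\tau)\to\gamma+(1-\gamma)(1+\tau^2)$ as $l\to\infty$. By Lemma B.2, if $k/l\to s$ then
$$
a_k\to a^{(\gamma)}(s)=2e^{-\gamma s}\Phi\big(-\sqrt{2(1-\gamma)s}\big),
$$
and $k^*/l$ converges to the unique maximiser of $sa^{(\gamma)}(s)$.

This maximiser is the root of (B.5), so it is continuous in $\gamma$. The limiting optimal acceptance rate is $\alpha_*$ at $\gamma=0$ and $1/e$ at $\gamma=1$, and it therefore takes every value in between. In all these examples $\sup\omega\to1$, and the divergence $I=D(f\|q)+D(q\|f)$ used in [12] is $O(l^{-1}\log l)$. A small value of $I$ is thus not enough to make 0.234 optimal.

Define the *worst-case efficiency* of a target rate $\alpha\in(0,1)$ as the infimum of $\liminf ka_k/(k^*a_{k^*})$ over all sequences $(f,q,k)$ with $k\to\infty$ and $a_k\to\alpha$.

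**Corollary 3.2.** *The possible limits of $a_{k^*}$ as $k^*\to\infty$ form exactly the interval $[\alpha_*,1/e]$. For $\alpha<2\Phi(-1)$ the worst-case efficiency equals $\mathcal E(\alpha)$, and $\mathcal E(\alpha_*)\approx0.924$. Over all $\alpha\in(0,1)$, the worst-case efficiency is uniquely maximised at $\alpha^\dagger\approx0.293$, where it is approximately $0.978$.*

**Proof.** The first claim follows from Theorem 2.6(a) and the examples above.

The examples with $\gamma=1$ and $\gamma=0$ have limiting efficiencies equal to the first and second terms of (2.3). Hence the worst-case efficiency is at most $\mathcal E(\alpha)$ for every $\alpha$. Theorem 2.6(b) gives equality for $\alpha<2\Phi(-1)$.

Both terms of (2.3) are strictly unimodal with maximum 1, attained at $1/e$ and $\alpha_*$ respectively. Their minimum is therefore largest at their unique crossing $\alpha^\dagger$ in $(\alpha_*,1/e)$. To three decimals, they equal $(0.976,0.980)$ at $\alpha=0.29$ and $(0.982,0.972)$ at $\alpha=0.30$. Thus $\alpha^\dagger<0.30<2\Phi(-1)$, so the worst-case efficiency at $\alpha^\dagger$ is $\mathcal E(\alpha^\dagger)$. $\square$

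## 4 Conclusions

The jump process of Lee and Neal approximates the independence sampler for every i.i.d. product target and every block size $k=o(n)$, with an error of optimal order. For large blocks, 0.234 is the smallest possible optimal acceptance rate, and it is attained precisely when the log acceptance ratio has a Gaussian limit. If that limit cannot be relied on, aiming for 0.293 loses less than 2.3% asymptotically, whatever $f$ and $q$ may be.

As in [12], efficiency is measured per iteration, which is appropriate when the cost of an iteration depends little on $k$. The proofs use the product form of the target, and they do not cover dependent posteriors such as those of the epidemic models in [12].

## Appendix A: Proofs of Lemma 2.1 and Proposition 2.3

We use two classical tools. Let $V=(V^1,\dots,V^M)$ have i.i.d. components and law $\rho$, and let $C$ be an independent uniformly random $j$-subset of $\{1,\dots,M\}$.

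The first is the relative entropy form of Han's inequality [7]. For any law $\nu$, with marginals $\nu_C$,
$$
\mathbb E_C\,D(\nu_C\|\rho_C)\le\frac jM D(\nu\|\rho).\tag{A.1}
$$
To see this, write $D(\nu\|\rho)=\sum_id_i$ by the chain rule, where $d_i$ is the mean divergence of component $i$ given its predecessors. By convexity, conditioning on fewer predecessors cannot increase $d_i$. Hence $D(\nu_C\|\rho_C)\le\sum_{i\in C}d_i$, and averaging gives (A.1).

Let $\mathcal I$ denote mutual information. If $C$ is independent of $(F,V)$, applying (A.1) to the law of $V$ given $F$ yields
$$
\mathcal I(F;C,V^C)\le\frac jM\,\mathcal I(F;V).\tag{A.2}
$$

The second tool concerns U-statistics. Let $h$ be a symmetric $[0,1]$-valued function of $j$ variables with mean $\bar h$, and let $\hat h=\mathbb E_C\,h(V^C)$. Hoeffding [8, Theorem 5.2] shows that
$$
\frac{j^2}M\operatorname{var}\big(\mathbb E[h(V^1,\dots,V^j)\mid V^1]\big)\le\operatorname{var}\hat h\le\frac jM\operatorname{var}h\le\frac jM\bar h(1-\bar h).\tag{A.3}
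$$
By [9, Section 5a], $\mathbb Ee^{\theta(\hat h-\bar h)}\le\exp\{\theta^2/(8\lfloor M/j\rfloor)\}$ for real $\theta$. Since $\lfloor M/j\rfloor\ge M/(2j)$,
$$
\mathbb Ee^{\theta(\hat h-\bar h)}\le e^{\theta^2j/(4M)},\qquad\mathbb E(\hat h-\bar h)^4\le4(j/M)^2,\tag{A.4}
$$
where the second bound follows by integrating the tail bound given by the first.

**Proof of Lemma 2.1.** If $k=1$ then $P_\Gamma=Q_\Gamma$, so let $k\ge2$. We condition on the schedule throughout. Let $V_t$ denote the last $n-m$ components, and write $S_{0:t}=(S_0,\dots,S_t)$.

The pair $(S_t,V_t)$ is a time-inhomogeneous Markov chain. Each of its transitions is a mixture of block updates and so is $\pi_n$-reversible. In particular, $S_t$ and $V_t$ are independent, and $V_t$ has i.i.d. components.

At a visit to component $i$, the rest of the block is a uniformly random $(k-1)$-subset $C$ of the last $n-m$ components. Let $Y$ be the value proposed for component $i$ and let $\chi$ be the acceptance indicator. Put
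$$
H=\mathbb P(\chi=1\mid S_{t-1},Y,V_{t-1}).
$$
Given $(S_{t-1},Y)$, this is a U-statistic of order $k-1$ in $V_{t-1}$, with mean $H^*=H^*(Y,X_{t-1,i})$. The law of $S_t$ given $S_{t-1}$ is therefore the same under $P_\Gamma$ and $Q_\Gamma$. By the chain rule,
$$
D(P_\Gamma\|Q_\Gamma)=\sum_{t\text{ a visit}}\mathcal I(S_t;S_{0:t-2}\mid S_{t-1}).
$$

Define $\mathcal J_t=\mathcal I(S_{0:t};V_t)$, so that $\mathcal J_0=0$. At a visit, $S_t$ is generated from $S_{t-1}$, $(C,V_{t-1}^C)$ and fresh randomness. Data processing and (A.2) give
$$
\mathcal I(S_t;S_{0:t-2}\mid S_{t-1})\le\mathcal I(S_{0:t-1};C,V^C_{t-1})\le\delta\mathcal J_{t-1}.
$$
Hence
$$
D(P_\Gamma\|Q_\Gamma)\le\delta\sum_{t\text{ a visit}}\mathcal J_{t-1}.\tag{A.5}
$$

It remains to bound the growth of $\mathcal J_t$. By the chain rule,
$$
\mathcal J_t=\mathcal I(S_{t-1},S_t;V_t)+\mathcal I(S_{0:t-2};V_t\mid S_{t-1},S_t).
$$
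By the Markov property, the second term is at most
$$
\mathcal I(S_{0:t-2};S_t,V_t\mid S_{t-1})\le\mathcal I(S_{0:t-2};V_{t-1}\mid S_{t-1})\le\mathcal J_{t-1}.
$$
For the first term, reversibility shows that $(S_{t-1},S_t,V_t)$ has the same law as $(S_t,S_{t-1},V_{t-1})$. As $S_{t-1}$ and $V_{t-1}$ are independent, this term equals $\mathcal I(S_t;V_{t-1}\mid S_{t-1})$, which is zero unless $t$ is a visit.

At a visit, $S_t$ is a function of $(S_{t-1},Y,\chi)$, and $Y$ is independent of the current state. Therefore
$$
\mathcal I(S_t;V_{t-1}\mid S_{t-1})\le\mathcal I(\chi;V_{t-1}\mid S_{t-1},Y)\le\mathbb E\Big[\frac{(H-H^*)^2}{H^*(1-H^*)}\Big]\le\delta.
$$
The middle step bounds the Kullback–Leibler divergence of two Bernoulli laws by their chi-squared divergence, and the last step is (A.3). If $H^*\in\{0,1\}$, then $H=H^*$ almost surely and the ratio is read as zero. We conclude that
$$
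\mathcal J_t\le\mathcal J_{t-1}+\delta\,1_{\{t\text{ is a visit}\}}.\tag{A.6}
$$
Just before the $j$th visit, $\mathcal J$ is thus at most $(j-1)\delta$. Substituting into (A.5) proves the lemma. $\square$

**Proof of Proposition 2.3.** (a) Take $m=1$, $p=k/n$ and $\epsilon=\bar\omega^{-k}$. As in [14], the update of a block dominates $\epsilon f^{\otimes k}$. It can therefore be implemented by tossing an independent coin and, with probability $\epsilon$, redrawing the block from $f^{\otimes k}$. Otherwise a residual kernel, which also preserves $f^{\otimes k}$, is used.

Suppose that $t$ is not a visit, and reveal the coin and the block. After a redraw, only a uniformly random set of $n-1-k$ components of $V_{t-1}$ is retained, so (A.2) applies. In the other case we use data processing. This gives $\mathcal J_t\le\{1-\epsilon k/(n-1)\}\mathcal J_{t-1}\le(1-\epsilon p)\mathcal J_{t-1}$.

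Now $\mathcal J_{t-1}$ depends only on $\Gamma_1,\dots,\Gamma_{t-1}$. Averaging over the schedule and using (A.6),
$$
\mathbb E\mathcal J_t\le\{1-(1-p)\epsilon p\}\,\mathbb E\mathcal J_{t-1}+p\delta.
$$
Hence $\mathbb E\mathcal J_t\le\delta/\{(1-p)\epsilon\}$ for all $t$. By (A.5), $\mathbb ED(P_\Gamma\|Q_\Gamma)\le Np\delta^2/\{(1-p)\epsilon\}$. The average of $Q_\Gamma$ is the law of the chain with kernel $(1-p)\mathrm{Id}+pK=\mathrm{Id}+G/n$. Convexity of $D$ and Pinsker's inequality give the result.

(b) We may assume that $\mu<1$. Couple the schedules as in Theorem 2.2, and condition on a simple one. Every transition preserves $\pi_n$, so the law of $\mathbf X_t$ has divergence at most $\kappa=D(\nu\|\pi_n)$ from $\pi_n$.

In stationarity, (A.4) gives $\mathbb Ee^{\theta|H-H^*|}\le2e^{\theta^2\delta/4}$ at each visit. The inequality $\mathbb E_PF\le D(P\|Q)+\log\mathbb E_Qe^F$ then gives, for the chain started from $\nu$,
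$$
\mathbb E|H-H^*|\le\inf_{\theta>0}\Big\{\frac{\kappa+\log2}\theta+\frac{\theta\delta}4\Big\}\le\sqrt{(\kappa+1)\delta}.
$$
Give the comparison chain the same proposal $Y$, and generate both acceptance decisions from one uniform variable. The rest of the sampler's transition is drawn from its conditional law. While the first $m$ components agree, the decisions differ with probability $|H-H^*|$. Summing over visits and using $\mathbb ER\le N\mu$ and $\delta\le k/n$ completes the proof. $\square$

## Appendix B: Proofs of Lemma 2.5 and Theorem 2.6(c)

The comparison with the Gaussian case rests on the following variational inequality.

**Lemma B.1.** *Let $g(x)=(1+2x^2)e^{-x^2}$ and $b\ge1/2$. If $r:[0,\infty)\to[0,\infty)$ is 1-Lipschitz and $r(0)=0$, then*
$$
\int_0^\infty\frac{g(r(u))}{b+u^2}\,du\ge\int_0^\infty\frac{g(u)}{b+u^2}\,du,
$$
*with equality only if $r(u)=u$ for all $u$.*

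**Proof.** Define
$$
\Psi(u,x)=\int_0^\infty\frac{g(x+v)}{b+(u+v)^2}\,dv.
$$
Then $(\partial_u+\partial_x)\Psi=-g(x)/(b+u^2)$, and $\Psi(u,x)\to0$ uniformly in $x$ as $u\to\infty$. Integrating the derivative of $\Psi(u,r(u))$ gives
$$
\int_0^\infty\frac{g(r(u))}{b+u^2}\,du=\Psi(0,0)-\int_0^\infty\{1-r'(u)\}\,\partial_x\Psi(u,r(u))\,du.
$$
Since $r'\le1$ and $r(u)\le u$, it suffices to show that $\partial_x\Psi(u,x)<0$ for $0\le x\le u$.

With $d=u-x\ge0$,
$$
\partial_x\Psi(u,x)=\int_x^\infty\frac{g'(v)}{b+(v+d)^2}\,dv.
$$
The function $g'$ is positive on $(0,1/\sqrt2)$ and negative thereafter. It is therefore enough to show that the same integral over $(0,\infty)$ is negative. Put
$$
B=b+d^2,\qquad w(v)=ve^{-v^2},\qquad h(v)=\frac1{B/v+2d+v}.
$$
As $g'(v)=2vw'(v)$, that integral equals $2\int_0^\infty w'h=-2\int_0^\infty wh'$. The function $h$ is strictly increasing on $(0,\sqrt B)$ and satisfies $h(B/v)=h(v)$. Hence
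$$
\int_0^\infty w(v)h'(v)\,dv=\int_0^{\sqrt B}\{w(v)-w(B/v)\}h'(v)\,dv.
$$
Writing $v=\sqrt Be^{-y/2}$ with $y>0$, we find
$$
\log\frac{w(v)}{w(B/v)}=2B\sinh y-y>0,
$$
because $B\ge1/2$. The last integral is therefore positive, as required. $\square$

**Proof of Lemma 2.5.** (a) Interpret complex powers of 0 as 0. By independence,
$$
\mathbb E\,W_k^{(1+i\tau)/2}=\{1-\psi(\tau)\}^k.\tag{B.1}
$$
For $w>0$, the Cauchy characteristic function gives $1\wedge w=\sqrt w\,e^{-|\log w|/2}=\mathbb E\,w^{(1+iT)/2}$. The formula for $a_k$ follows from Fubini's theorem.

For $0\le u\le k$ we have $1\ge e^u(1-u/k)^k\ge(1-u^2/k^2)^k\ge1-u^2/k$. Thus
$$
0\le e^{-u}-(1-u/k)^k\le u^2e^{-u}/k\le1/k,\tag{B.2}
$$
and taking $u=k\psi(T)$ completes (a).

(b) Let $\rho$ be the symmetric measure with density $\sqrt{f(x)q(x)f(y)q(y)}$, and let $\xi=\frac14\log\{\omega(y)/\omega(x)\}$. Then
$$
1-\psi(\tau)=\int\cos(2\tau\xi)\,d\rho,\qquad\int\cosh(2\xi)\,d\rho=\int e^{2\xi}\,d\rho\le1.
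$$
Consequently,
$$
\psi(0)\ge\int(\cosh2\xi-1)\,d\rho\ge2\int\xi^2\,d\rho,\qquad\psi(\tau)-\psi(0)=2\int\sin^2(\tau\xi)\,d\rho.
$$
By the triangle inequality in $L^2(\rho)$, the function $\sqrt{\psi(\tau)-\psi(0)}$ is Lipschitz with constant $\sqrt{\psi(0)}$. We can therefore write
$$
s\psi(\tau)=b+r(\sqrt b\,|\tau|)^2,\tag{B.3}
$$
where $r\ge0$ is 1-Lipschitz and $r(0)=0$. In particular, $s\psi(\tau)\le b(1+\tau^2)$.

With $z=\sqrt{2b}$, Craig's formula [4] and its derivative in $b$ read
$$
\mathbb E\,e^{-b(1+T^2)}=2\Phi(-z),\qquad\mathbb E\big[b(1+T^2)e^{-b(1+T^2)}\big]=z\varphi(z).\tag{B.4}
$$
The first identity proves (b).

(c) By (B.3), the left side of (2.2) equals $e^{-b}\,\mathbb E\,g(r(\sqrt b|T|))$. The density of $\sqrt b|T|$ is proportional to $1/(b+u^2)$. Lemma B.1 and (B.4) therefore bound it below by
$$
e^{-b}\,\mathbb E\,g(\sqrt b|T|)=F_b(\sqrt{2b}).
$$
Finally, $F_b'(z)=2\varphi(z)(2b-z^2)$, so $\sqrt{2b}$ is the unique maximiser of $F_b$ on $[0,\infty)$. $\square$

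**Lemma B.2.** *Suppose that, along a sequence of pairs $(f,q)$ and integers $l\to\infty$, we have $l\psi(\tau)\to\gamma_0+\gamma_1(1+\tau^2)$ for every $\tau$, where $\gamma_0,\gamma_1\ge0$ are not both zero. If $k/l\to s\in[0,\infty)$, then*
$$
a_k\to a(s)=2e^{-\gamma_0s}\Phi(-\sqrt{2\gamma_1s}).
$$
*Moreover, $k^*/l$ converges to the unique maximiser of $sa(s)$.*

**Proof.** The first claim follows from Lemma 2.5(a), dominated convergence and (B.4). The critical points of $sa(s)$ solve
$$
\gamma_0s+\frac{z\varphi(z)}{2\Phi(-z)}=1,\qquad z=\sqrt{2\gamma_1s}.\tag{B.5}
$$
The normal hazard rate is increasing, so the left side increases strictly from 0 to $\infty$. The maximiser is therefore unique. The bound $a_k\le e^{-k\psi(0)}$ shows that $k^*/l$ stays bounded. By the first claim, each of its limit points maximises $sa(s)$. $\square$

**Proof of Theorem 2.6(c).** If $\log W\sim N(-\sigma^2/2,\sigma^2)$, then $\mathbb EW^{(1+i\tau)/2}=e^{-\sigma^2(1+\tau^2)/8}$.

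Suppose that $\log W_l$ converges to this law. Since $\mathbb EW_l\le1$, the variables $\sqrt{W_l}$ are uniformly integrable. Hence (B.1) gives $l\psi(\tau)\to\sigma^2(1+\tau^2)/8$. Lemma B.2 with $\gamma_0=0$ shows that $a_{k^*}\to\alpha_*$.

Conversely, suppose that $a_{k^*}\to\alpha_*$, so that also $A(k^*)\to\alpha_*$. Use the representation (B.3) with $s=k^*$. Then $b\le1$ by (2.5), and $\liminf b\ge z_*^2/2>1/2$ by Lemma 2.5(b). By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $b$ converges and $r$ converges locally uniformly. Denote the limits again by $b$ and $r$, and let $U=b+r(\sqrt b|T|)^2$.

Dominated convergence and (2.5) give $\mathbb Ee^{-U}=\alpha_*$ and $\mathbb E[Ue^{-U}]\le\alpha_*$. As in the proof of Lemma 2.5(c),
$$
(3-2b)\alpha_*\ge\mathbb E[(1-2b+2U)e^{-U}]\ge F_b(\sqrt{2b})\ge F_b(z_*)=(3-2b)\alpha_*.
$$
Equality holds throughout, so $r(u)\equiv u$ and $2b=z_*^2$. Thus $k^*\psi(\tau)\to z_*^2(1+\tau^2)/2$ along the whole sequence.

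By (B.1) and Lévy's continuity theorem, the finite measures $e^{x/2}\,\mathbb P(\log W_{k^*}\in dx)$ converge weakly to the corresponding measure for $N(-2z_*^2,4z_*^2)$. The laws of $\log W_{k^*}$ therefore converge vaguely on $\mathbb R$ to this normal law. As the limit has total mass one, the convergence is weak. $\square$
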